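\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\title{Optimal Structured Analysis Dictionaries: How Many Atoms Survive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Structured analysis dictionary learning (SADL) trains a dictionary, a structuring map and a classifier together, and has been run with one atom per training sample. We ask how many of these atoms are nonzero at an optimum. With $c$ classes, every global minimizer has at most $64c^3$ nonzero atoms, whatever the data, the dictionary size and the regularization weights. If the ratio of the largest code entry to the sparsity weight is polynomial in $c$, the bound improves to $O(c^2\log c)$, and this order is attained. For $\ell_1$ synthesis dictionary learning with weight decay in dimension $d$, the worst-case number of atoms is $\Theta(d^2\log d)$, with no condition on the codes. The effect is a global one: with two classes, a local minimizer of SADL can have arbitrarily many nonzero atoms.
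\end{abstract}

\begin{IEEEkeywords}
Analysis dictionary learning, dictionary size, overcompleteness, weight decay, supervised learning.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{D}{ictionary} learning usually begins by fixing the number of atoms. More atoms allow sparser codes, and for the standard $\ell_1$ formulation this gain can continue until each sample has an atom of its own. A supervised objective contains further terms, and it is not evident what size they favor.

In \cite{sadl}, Tang \emph{et al.} introduced Structured Analysis Dictionary Learning (SADL), which maps sparse analysis codes to a block-diagonal target and then to the labels. Their five main experiments take the dictionary as large as the training set, yet they observe stable accuracy when it is made much smaller. Their analysis concerns convergence to stationary points. We ask how large a dictionary the SADL objective itself can use.

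The closest earlier work is that of Bach \emph{et al.} \cite{bach}. They showed that one atom per sample is optimal when the atoms have unit norm, or equivalently when weight decay is paired with the \emph{squared} $\ell_1$ norm of each row of the codes. Dorrell \cite{dorrell} recently refined this picture for nonnegative codes, where the required width is the number of rays that cover the data. General upper bounds rest on Carath\'eodory's theorem. Haeffele and Vidal \cite{hv} bounded the size of an optimal factorization by the number of entries of the product. For the multi-task lasso, Shenouda \emph{et al.} \cite{shenouda} obtained the product of the ranks of the features and of the outputs. Pieper and Petrosyan \cite{pp} proved that suitable concave penalties give shallow networks of finite width even for infinite data, and of width at most the sample size for finite data. The length of nuclear representations of finite-rank operators is a related subject in functional analysis \cite{ptj}.

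The explicit size bounds in these learning problems grow with the number of samples or the rank of the features. SADL pairs weight decay with an \emph{unsquared} $\ell_1$ norm, and we show that this removes both dependences. We know of no earlier bound of this kind, either for SADL or for its synthesis counterpart. The contributions are as follows.
\begin{itemize}
\item The size of a globally optimal SADL dictionary is bounded in terms of the number $c$ of classes alone.
\item For codes of polynomial dynamic range, the worst-case size is $\Theta(c^2\log c)$.
\item For synthesis dictionaries in $\R^d$ with weight decay, the worst-case size is $\Theta(d^2\log d)$ without restriction.
\item No bound in terms of $c$ holds for local minimizers.
\end{itemize}

Section \ref{sec:model} recalls the model, Section \ref{sec:results} states the results, and Section \ref{sec:conclusion} concludes. All proofs are in the appendices.

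\section{Structured Analysis Dictionary Learning}\label{sec:model}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\langle\cdot,\cdot\rangle$ for its inner product. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. The vectors $e_i$ form the standard basis, and all projectors are orthogonal. The letter $C$ denotes an absolute constant that may change between occurrences.

\subsection{SADL Formulation}
Let $X\in\R^{m\times n}$ hold $n$ samples, and let $Y\in\{0,1\}^{c\times n}$ hold their one-hot labels. Each column of the structured target $H\in\R^{s\times n}$ depends only on the class of its sample, so $\operatorname{rank}H\le c$. The example displayed in \cite{sadl} is $H=Y^\top Y$. After the two tolerance variables are eliminated, the objective of \cite[Eq.~(4)]{sadl} is
\begin{equation}\label{eq:F}
\begin{split}
F(\Omega,U,Q,W)={}&\tfrac12\|U-\Omega X\|^2+\lambda_1\|U\|_1+\tfrac{\rho_1}{2}\|H-QU\|^2+\tfrac{\rho_2}{2}\|Y-WQU\|^2\\
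&+\tfrac{\delta_1}{2}\|Q\|^2+\tfrac{\delta_2}{2}\|W\|^2+\tfrac{\lambda_2}{2}\|\Omega\|^2 .
\end{split}
\end{equation}
Here $\Omega\in\R^{r\times m}$ is the dictionary, $U\in\R^{r\times n}$ holds the codes, $Q\in\R^{s\times r}$ is the structuring map and $W\in\R^{c\times s}$ is the classifier. The quadratic penalties are Frobenius norms, as in the update rules of \cite{sadl}. All six weights are positive, so $F$ is coercive and has a global minimizer.

\subsection{Active Atoms}
Atom $i$ consists of row $i$ of $\Omega$, row $i$ of $U$ and column $i$ of $Q$. It is \emph{active} if its row of $U$ is nonzero. At a minimizer, all three parts of an inactive atom vanish. Such an atom can be deleted without changing $F$ or the decision rule $x\mapsto WQ\Omega x$.

\section{Size of an Optimal Dictionary}\label{sec:results}
\subsection{Global Minimizers}
\begin{theorem}\label{thm:upper}
For all data, all positive weights and every $r$, the number $k$ of active atoms of any global minimizer of \eqref{eq:F} satisfies
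\[
k\le 64c^3\qquad\text{and}\qquad k\le Cc^2\log\Big(2c+\frac{\|U\|_\infty}{\lambda_1}\Big).
\]
\end{theorem}

The ratio inside the logarithm can be bounded before training. Comparison with the zero point gives $\|U\|_\infty/\lambda_1\le(\rho_1\|H\|^2+\rho_2n)/(2\lambda_1^2)$. When the ratio is polynomial in $c$, Theorem \ref{thm:upper} gives $O(c^2\log c)$ atoms. This order is sharp, including the logarithm.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma_0>0$ with the following property. For every sufficiently large $c$, there are positive weights and a training set with $c$ balanced classes, $n\le 2c^4$ and $H=Y^\top Y$, such that for every $r\ge Cc^2\log c$, every global minimizer of \eqref{eq:F} satisfies $\|U\|_\infty/\lambda_1\le c^{137}$ and has at least $\gamma_0c^2\log c$ nonzero rows in $\Omega$.
\end{theorem}

For Theorem \ref{thm:upper} we sort the atoms into dyadic scales by the $\ell_1$ norms of their codes. A rotation shows that each scale holds $O(c^2)$ atoms, and an inertia argument shows that $O(c)$ scales are occupied. The sharper bound charges each scale only for the directions that are new at that scale. The proof is in Appendix \ref{app:upper}.

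For Theorem \ref{thm:lower} we place order $c^2$ random directions at each of order $\log c$ scales. The difficulty is that a few long atoms, paid for by the largest scale, might serve all the smaller scales. We therefore solve a relaxed problem in which each scale pays for its own long atoms, and then subtract their contribution from the data. The proof is in Appendices \ref{app:hard} and \ref{app:embed}.

\subsection{Synthesis Dictionaries}
The ratio $\|U\|_\infty/\lambda_1$ enters only through the terms of \eqref{eq:F} that contain $\Omega$. Without them the answer is uniform. For an arbitrary real-valued loss $\mathcal L$ and $\lambda,\delta>0$, consider
\begin{equation}\label{eq:syn}
\min_{P\in\R^{d\times r},\ V\in\R^{r\times n}}\ \mathcal L(PV)+\lambda\|V\|_1+\tfrac\delta2\|P\|^2 .
\end{equation}

\begin{theorem}\label{thm:syn}
Every global minimizer of \eqref{eq:syn} has at most $Cd^2\log(2d)$ nonzero atoms. For every sufficiently large $d$ there is an instance with squared loss in which, for every $r\ge Cd^2\log d$, every global minimizer has at least $\gamma_0d^2\log d$ nonzero atoms.
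\end{theorem}

\subsection{Local Minimizers}
\begin{proposition}\label{prop:local}
For every $k\ge2$ there is an instance of \eqref{eq:F} with $c=2$ and $r=k$ that has a local minimizer in which all $k$ rows of $\Omega$ are nonzero.
\end{proposition}

Thus Theorem \ref{thm:upper} does not follow from local optimality conditions. Theorem \ref{thm:syn} and Proposition \ref{prop:local} are proved in Appendix \ref{app:embed}.

\section{Conclusion}\label{sec:conclusion}
The SADL objective limits its own dictionary size. Beyond a threshold that depends only on the number of classes, further atoms do not lower the optimal value. The worst-case size has order $c^2\log c$ for codes of polynomial dynamic range.

We have not optimized the constants, and they are too large to prescribe sizes for the benchmarks of \cite{sadl}. One gap also remains. If $\|U\|_\infty/\lambda_1$ may be superpolynomial in $c$, our results place the worst case only between the orders $c^2\log c$ and $c^3$.

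\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We first study an abstract problem. Let $Q=[q_1,\dots,q_k]\in\R^{d\times k}$ have rank $d\ge1$, let $S\in\R^{k\times k}$ be positive semidefinite, and let $b_1,\dots,b_k>0$. A pair $(P,A)$ is \emph{feasible} if $PA=Q$ and $A$ has at most $k$ rows. Put
\[
\Psi(P,A)=\tfrac12\|P\|^2+\tfrac12\langle S,A^\top A\rangle+\sum_i b_i\|Ae_i\|_1 .
\]
We call $(Q,S,b)$ \emph{minimal} if $\Psi(P,A)\ge\Psi(Q,I)$ for every feasible pair. In the next four lemmas the triple is minimal, and $E=Q^\top Q-S$. The first lemma uses perturbations of the kind studied by Gribonval and Schnass \cite{gs}.

\begin{lemma}\label{lem:E}
We have $E_{ii}=b_i$ and $|E_{il}|\le\min(b_i,b_l)$. Any subspace on which $E$ is positive definite has dimension at most $d$. Every feasible pair satisfies
\begin{equation}\label{eq:master}
0\le\tfrac12\|P-QA^\top\|^2+\tfrac12\langle E,I-A^\top A\rangle+\sum_i b_i(\|Ae_i\|_1-1).
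\end{equation}
\end{lemma}
\begin{proof}
Take $A=I+te_ie_l^\top$ and $P=QA^{-1}$ with $|t|$ small. The first two terms of $\Psi$ change by $-tE_{il}+O(t^2)$. The third changes by $tb_i$ if $i=l$, and by $|t|b_l$ otherwise. Minimality and the symmetry of $E$ give the first claim. The second holds because $E$ is negative semidefinite on $\ker Q$, which has codimension $d$. Finally, $PA=Q$ gives $\langle P,QA^\top\rangle=\|Q\|^2$. Expanding the square then shows that the right side of \eqref{eq:master} equals $\Psi(P,A)-\Psi(Q,I)$.
\end{proof}

For $j\in\mathbb Z$, let $\cJ_j=\{i:2^{j-1}<b_i\le2^j\}$ and $\cI_j=\{i:b_i\le2^j\}$. Scale $j$ is \emph{occupied} if $\cJ_j\ne\emptyset$.

\begin{lemma}\label{lem:cubic}
We have $k\le8d^3$.
\end{lemma}
\begin{proof}
Fix an occupied scale $j$ and let $w=\sum_{\cJ_j}b_i$. Let the rows of $L$ be an orthonormal basis of the row space of $Q_{\cJ_j}$. Take $A=\operatorname{diag}(L,I)$ and $P=QA^\top$. This pair is feasible, $\|P\|=\|Q\|$ and $A^\top A\preceq I$. Since $L$ has at most $d$ rows and $\|L\|^2\le d$, minimality gives
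\[
w\le\sum_{\cJ_j}b_i\|Le_i\|_1\le\sqrt d\,\|L\|\Big(\sum_{\cJ_j}b_i^2\Big)^{1/2}\le d\sqrt{2^jw}.
\]
Hence $w\le2^jd^2$ and $|\cJ_j|\le2d^2$.

Now choose one index from each occupied scale in a fixed residue class modulo $4$. On these indices, the matrix $(E_{il}/\sqrt{b_ib_l})$ has unit diagonal. Its entries between scales $4t$ apart have modulus at most $\sqrt2\,4^{-t}$. The off-diagonal moduli in each row therefore sum to at most $2\sqrt2/3<1$, and the matrix is positive definite. By Lemma \ref{lem:E} it has at most $d$ rows. So at most $4d$ scales are occupied.
\end{proof}

For an occupied scale $j$, let $\mathcal V_j$ be the span of the eigenvectors of $E_{\cI_j\cI_j}$ whose eigenvalues exceed $2^j/(4k)$. We extend these vectors by zero to $\R^k$, and put $\nu_j=\dim\mathcal V_j\le d$.

\begin{lemma}\label{lem:nu}
We have $\sum_j\nu_j\le Cd\log(2k)$.
\end{lemma}
\begin{proof}
Let $g=\lceil2\log_2(10k^2)\rceil$, and restrict $j$ to one residue class modulo $g$. Take $x_j\in\mathcal V_j$, not all zero, and put $x=\sum_j2^{-j/2}x_j$. For $j'<j$, Lemma \ref{lem:E} gives
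\[
|x_j^\top Ex_{j'}|\le2^{j'}\|x_j\|_1\|x_{j'}\|_1\le2^{j'}k\|x_j\|\|x_{j'}\|.
\]
Therefore
\[
x^\top Ex\ge\frac1{4k}\sum_j\|x_j\|^2-2k\sum_{j'<j}2^{(j'-j)/2}\|x_j\|\|x_{j'}\|
\ge\Big(\frac1{4k}-\frac{2k}{2^{g/2}-1}\Big)\sum_j\|x_j\|^2>0 .
\]
The sum of these spaces is thus direct, and $E$ is positive definite on it. Each of the $g$ residue classes contributes at most $d$ to $\sum_j\nu_j$.
\end{proof}

\begin{lemma}\label{lem:main}
If $S_{ii}\le\kappa b_i$ for all $i$, then $k\le Cd^2\log(2d+\kappa)$.
\end{lemma}
\begin{proof}
Order the indices so that $b_1\le\dots\le b_k$, and set
\[
\varepsilon=\frac1{10\sqrt{k(1+\kappa)}},\qquad
G_i=\varepsilon^2QQ^\top+(1-\varepsilon^2)\sum_{l\le i}q_lq_l^\top,\qquad
\ell_i=q_i^\top G_i^{-1}q_i .
\]
The $\ell_i$ are online leverage scores, and we sum them by the usual determinant argument \cite{cmp}. We have $\det G_{i-1}/\det G_i=1-(1-\varepsilon^2)\ell_i\le e^{-(1-\varepsilon^2)\ell_i}$ and $G_0=\varepsilon^2G_k$. Hence
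\begin{equation}\label{eq:lev}
\sum_i\ell_i\le3d\log(1/\varepsilon).
\end{equation}

Fix an occupied scale $j$. Write $\beta=2^j$ and $\cI=\cI_j$, let $\cO$ be the complement of $\cI$, and put $w=\sum_{\cI}b_i>\beta/2$. We construct a feasible pair that replaces the atoms in $\cI$ by at most $2d$ atoms.

Let $Q_\varepsilon=[Q_{\cI},\varepsilon Q_{\cO}]$, and let $\Pi_0$ be the projector onto its row space. Since $Q_\varepsilon Q_\varepsilon^\top=G_{|\cI|}\succeq G_i$ for $i\in\cI$, we have $(\Pi_0)_{ii}\le\ell_i$ for these $i$. Let $\Pi$ be the projector onto the sum of this row space and $\mathcal V_j$. Then $\Pi-\Pi_0$ is a projector of rank at most $\nu_j$, so
\begin{equation}\label{eq:diag}
\sum_{\cI}b_i\Pi_{ii}\le\sum_{\cI}b_i\ell_i+\beta\nu_j .
\end{equation}
Factor $\Pi_{\cI\cI}=L^\top L$, where $L$ has at most $\min(2d,|\cI|)$ rows. Define
\[
R=\varepsilon\Pi_{\cO\cI},\qquad
A=\begin{pmatrix}L&0\\R&I\end{pmatrix},\qquad
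P=[Q_{\cI}L^\top,\ Q_{\cO}].
\]
The identity $Q_\varepsilon\Pi=Q_\varepsilon$ gives $Q_{\cI}L^\top L+Q_{\cO}R=Q_{\cI}$, so this pair is feasible. Inequality \eqref{eq:master} becomes
\begin{equation}\label{eq:move}
\begin{split}
w\le{}&\sum_{\cI}b_i\|Le_i\|_1+\tfrac12\langle E_{\cI\cI},I-\Pi_{\cI\cI}\rangle\\
&+\tfrac12\|Q_{\cI}R^\top\|^2-\tfrac12\langle E_{\cI\cI},R^\top R\rangle-\langle E_{\cO\cI},R\rangle+\sum_{\cI}b_i\|Re_i\|_1 .
\end{split}
\end{equation}

The matrix $I-\Pi_{\cI\cI}$ lies between $0$ and $I$, and it annihilates every eigenvector of $E_{\cI\cI}$ with eigenvalue above $\beta/(4k)$. The second term on the right is therefore at most $\beta/8\le w/4$.

The operator norm of $R$ is at most $\varepsilon$. Also $\|q_i\|^2=S_{ii}+b_i\le(1+\kappa)b_i$, and the entries in column $i$ of $E$ have modulus at most $b_i$. The second line of \eqref{eq:move} is thus at most
\[
\big(\tfrac12\varepsilon^2(1+\kappa)+\tfrac12\varepsilon^2\sqrt k+\varepsilon\sqrt k+\varepsilon\sqrt k\big)w\le w/4 .
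\]
It follows that
\[
\frac w2\le\sum_{\cI}b_i\sqrt{2d\,\Pi_{ii}}\le\sqrt{2dw}\,\Big(\sum_{\cI}b_i\Pi_{ii}\Big)^{1/2}.
\]
Together with \eqref{eq:diag}, this gives
\[
|\cJ_j|\le\frac{2w}{\beta}\le16d\Big(\sum_{i\in\cI_j}2^{-j}b_i\ell_i+\nu_j\Big).
\]
Sum over the occupied scales, using $\sum_{j:\,2^j\ge b_i}2^{-j}b_i\le2$. By \eqref{eq:lev} and Lemma \ref{lem:nu}, we obtain $k\le Cd^2\log(2k(1+\kappa))$. Substituting $k\le8d^3$ inside the logarithm completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Take a global minimizer with $k\ge1$ active atoms, and omit the inactive ones from the notation. Stationarity in $Q$ gives
\[
Q(\delta_1I+\rho_1UU^\top)=\rho_1HU^\top+\rho_2W^\top(Y-WQU)U^\top .
\]
Both terms on the right have rank at most $c$, so $d:=\operatorname{rank}Q\le2c$. Also $d\ge1$, since $Q=0$ would force $U=0$. Let the columns of $\Xi$ be an orthonormal basis of the range of $Q$, and let $u_i,\omega_i$ be the rows of $U,\Omega$. Put
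\[
\bar Q=\sqrt{\delta_1}\,\Xi^\top Q,\qquad
S=(U-\Omega X)(U-\Omega X)^\top+\lambda_2\Omega\Omega^\top,\qquad
b_i=\lambda_1\|u_i\|_1 .
\]
Given a feasible pair for $\bar Q$, replace $(\Omega,U,Q)$ by $(A\Omega,AU,\Xi P/\sqrt{\delta_1})$ and pad with zero atoms. The product $QU$ is unchanged, and $\lambda_1\|AU\|_1\le\sum_ib_i\|Ae_i\|_1$. The change in $F$ is therefore at most $\Psi(P,A)-\Psi(\bar Q,I)$. Hence $(\bar Q,S,b)$ is minimal, and Lemma \ref{lem:cubic} gives $k\le64c^3$.

Comparing the optimal row $\omega_i$ with the zero row gives $S_{ii}\le\|u_i\|^2\le(\|U\|_\infty/\lambda_1)b_i$. Lemma \ref{lem:main} now gives the second bound.
\end{proof}

\section{A Matrix That Requires Many Atoms}\label{app:hard}
Define
\[
f(P,V)=\tfrac12\|P\|^2+\|V\|_1,\qquad f_*(Z)=\inf\{f(P,V):PV=Z\},
\]
where the inner dimension is any finite number. Here an atom is a column $p_j$ of $P$ together with row $j$ of $V$. A nonzero column $z$ can be given \emph{its own atom} $p=z/\|z\|^{2/3}$, with the single coefficient $\|z\|^{2/3}$. This atom has $\|p\|^2=\|z\|^{2/3}$ and costs $\frac32\|z\|^{2/3}$.

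We use two increasing functions on $(0,\infty)$,
\[
h(x)=\min(x^2,\sqrt x),\qquad \varphi(x)=\log\sum_{l\in\mathbb Z}e^{-|l|/(10^4x)} .
\]
The function $\varphi$ is exponentially small in $1/x$ near zero and grows logarithmically at infinity. So $\varphi(2x)\le C_0h(x)$ for an absolute constant $C_0\ge1$. Throughout, $d$ exceeds a sufficiently large absolute constant. Set
\[
\gamma=\frac1{2400C_0},\quad N=\lfloor\gamma d^2\rfloor,\quad T=\lfloor\tfrac18\log_4d\rfloor,\quad m=NT,\quad \tau=d^{-1/4},\quad\eta=d^{-2}.
\]
Thus $m=\Theta(d^2\log d)$ and $m\le d^3$. Split $\{1,\dots,m\}$ into $T$ \emph{levels} of size $N$. Level $t\in\{1,\dots,T\}$ has weight $\sigma_t=4^{-t}/d\ge d^{-9/8}$.

We next define a finite family of coefficient matrices. A \emph{profile} consists of an integer $M\le m/2$ and, for each $j\le M$, a label in $\{0,\dots,T\}$ and a number $\alpha_j\in\{\tau,2\tau,\dots,d^3\tau\}$. Writing $\mathcal A_t$ for the indices with label $0$ or $t$, we require
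\begin{equation}\label{eq:profile}
\sum_{j\in\mathcal A_t}\varphi(4^t\alpha_j)\le d/50\qquad(1\le t\le T).
\end{equation}
Put $\Delta_{jt}=\sigma_t/(100\alpha_j)$. A \emph{grid matrix} for the profile is an $M\times m$ matrix in which each column at level $t$ has the form $a/\sqrt{\sigma_t}$, where $a$ is supported on $\mathcal A_t$, $a_j\in\Delta_{jt}\mathbb Z$ and $\|a\|_1\le9$.

The next lemma compares a count with a small-ball probability, as in Gluskin's method for random polytopes \cite{gluskin}.

\begin{lemma}\label{lem:random}
There is $G=[g_1,\dots,g_m]\in\R^{d\times m}$ with all $\|g_i\|\le2$ such that $\|G-PA\|^2>m/8$ for every grid matrix $A$ of every profile and every $P\in\R^{d\times M}$.
\end{lemma}
\begin{proof}
There are at most $(m+1)((T+1)d^3)^m\le e^{0.01dm}$ profiles. For a fixed profile, bound the indicator of $\|a\|_1\le9$ by $e^{(9-\|a\|_1)d/100}$. The number of choices for one column at level $t$ is then at most
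\[
e^{0.09d}\prod_{j\in\mathcal A_t}\sum_{l\in\mathbb Z}e^{-|l|\Delta_{jt}d/100}
=\exp\Big(0.09d+\sum_{j\in\mathcal A_t}\varphi(4^t\alpha_j)\Big)\le e^{0.11d}.
\]
So there are at most $e^{0.12dm}$ grid matrices.

Let $G$ have independent $\mathcal N(0,1/d)$ entries. For fixed $A$, the matrices $PA$ form a linear space of codimension $\nu\ge dm/2$. The squared distance from $G$ to this space is distributed as $\chi^2_\nu/d$. By the Chernoff bound, it is at most $m/8$ with probability at most
\[
\Pr(\chi_\nu^2\le\nu/4)\le(e^{3/4}/4)^{\nu/2}\le e^{-0.15dm}.
\]
Also $\Pr(\|g_i\|>2)\le(4e^{-3})^{d/2}$. A union bound completes the proof.
\end{proof}

Fix such a $G$. Let $Z_0$ have columns $\sigma_t^{3/2}g_i$, where $t$ is the level of $i$. A \emph{labeled factorization} is a factorization $PV$ in which every atom is of one of two kinds.
\begin{itemize}
\item A \emph{shared} atom has label $0$, satisfies $\|p\|^2\le\tau$, and has price $\frac12\|p\|^2$.
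\item A \emph{private} atom has a label $t\ge1$, satisfies $\|p\|^2>\tau$, has coefficients only at level $t$, and has price $\frac18 4^{-t}h(4^t\|p\|^2)$.
\end{itemize}
Its cost is $\|V\|_1$ plus the sum of the prices. Let $\theta$ be the infimum of the costs of labeled factorizations of $Z_0$.

For every $x>0$, summing two geometric series gives
\[
\sum_t4^{-t}h(4^tx)=x\sum_t\min\big(4^tx,(4^tx)^{-1/2}\big)\le(\tfrac43+2)x\le4x .
\]
Consequently any pair $(P,V)$ can be \emph{converted} into a labeled factorization of $PV$ with cost at most $f(P,V)$. We declare the atoms with $\|p\|^2\le\tau$ shared. We split each other atom into $T$ private copies, where copy $t$ keeps the coefficients at level $t$.

\begin{lemma}\label{lem:near}
In a labeled factorization $Z_0=PV$ of cost at most $\theta+4\eta$, every level $t$ satisfies
\[
\|Ve_i\|_1\le3\sigma_t\quad\text{for $i$ at level $t$},\qquad
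\sum_{j\text{ with label }t}h(4^t\|p_j\|^2)\le24N/d .
\]
\end{lemma}
\begin{proof}
The own atom of a column at level $t$ is shared and costs at most $\frac32 2^{2/3}\sigma_t\le\frac52\sigma_t$. Replacing the coefficients of column $i$ by its own atom cannot bring the cost below $\theta$. Hence $\|Ve_i\|_1\le\frac52\sigma_t+4\eta\le3\sigma_t$. If we do this for all columns at level $t$, we can delete the atoms with label $t$. Their total price is therefore at most $\frac52N\sigma_t+4\eta\le3N\sigma_t$, which is the second claim.
\end{proof}

\begin{lemma}\label{lem:hard}
There is $Z\in\R^{d\times m}$, with columns of norm at most $1$, such that $V$ has more than $m/4$ nonzero rows whenever
\[
f(P,V)\le f_*(Z)+\eta\qquad\text{and}\qquad\|Z-PV\|\le d^{-8}.
\]
\end{lemma}
\begin{proof}
Fix a labeled factorization of $Z_0$ with cost at most $\theta+\eta$. Write $Z_0=Z+Z_1$, where $Z$ is the contribution of the shared atoms and $Z_1$ that of the private atoms. Let $\theta_1$ be the cost of the private part, coefficients included. Then
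\begin{equation}\label{eq:split}
f_*(Z)+\theta_1\le\theta+\eta .
\end{equation}
By Lemma \ref{lem:near}, the columns of $Z$ have norm at most $3\sigma_1\sqrt\tau\le1$.

Suppose that $(P,V)$ satisfies both inequalities and that $V$ has at most $m/4$ nonzero rows. Delete the atoms with zero rows, and convert the pair into a labeled factorization. Append the fixed private atoms that represent $Z_1$. Finally, give each nonzero column of $Z-PV$ its own atom. These last \emph{auxiliary} atoms are shared, and they cost at most $\frac32md^{-16/3}\le2\eta$ in total. By \eqref{eq:split}, the result is a labeled factorization of $Z_0$ with cost at most $\theta+4\eta$. Lemma \ref{lem:near} applies to it.

Each private atom has $h(4^t\|p\|^2)\ge h(\tau)=d^{-1/2}$. So there are at most $24m/\sqrt d\le m/4$ private atoms. Discarding the auxiliary atoms leaves a labeled pair $(P',V')$ with atoms $p_1,\dots,p_M$, where $M\le m/2$ and $\|Z_0-P'V'\|\le d^{-8}$.

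Set $\alpha_j=\tau$ for shared atoms, and $\alpha_j=\tau\lceil\|p_j\|^2/\tau\rceil\le2\|p_j\|^2$ for private atoms. Lemma \ref{lem:near} gives $\|p_j\|^2\le(24d)^2$, so $\alpha_j\le d^3\tau$. It also gives
\[
\sum_{j\in\mathcal A_t}\varphi(4^t\alpha_j)\le m\,\varphi(d^{-1/8})+24C_0\gamma d\le1+d/100\le d/50 .
\]
These data therefore form a profile.

We now round the coefficients by a form of Maurey's empirical method \cite{pisier}. Fix a column $i$ at level $t$ and let $a=V'e_i/\sigma_t$, so that $\|a\|_1\le3$. Round the entries $a_j$ independently and without bias to adjacent points $\hat a_j$ of $\Delta_{jt}\mathbb Z$. Zero entries stay zero, $\mathbb E|\hat a_j|=|a_j|$, and $\operatorname{Var}\hat a_j\le|a_j|\Delta_{jt}$. Hence
\[
\mathbb E\|\hat a\|_1\le3,\qquad
\mathbb E\,\frac{\|P'(\hat a-a)\|^2}{\sigma_t}\le\sum_j|a_j|\frac{\|p_j\|^2}{100\alpha_j}\le0.03 .
\]
By Markov's inequality, some outcome has both $\|\hat a\|_1\le9$ and $\|P'(\hat a-a)\|\le0.3\sqrt{\sigma_t}$. For this outcome,
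\[
\|g_i-P'\hat a/\sqrt{\sigma_t}\|\le0.3+d^{-8}\sigma_t^{-3/2}\le1/\sqrt8 .
\]
Doing this for every column gives a grid matrix $A$ with $\|G-P'A\|^2\le m/8$. This contradicts Lemma \ref{lem:random}.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:syn} and Proposition \ref{prop:local}}\label{app:embed}
We turn any $Z=[z_1,\dots,z_m]\in\R^{c\times m}$ with all $\|z_i\|\le1$ into a classification problem. By the intermediate value theorem, there are $\xi_i\in\R^c$ with $\|\xi_i\|\le1$ and $z_i=2c\,\xi_i/(c+\|\xi_i\|^2)$. For each $i\le m$ and each class $y$, include the two samples
\[
((\xi_i)_y+1)e_i,\qquad((\xi_i)_y-1)e_i\qquad\text{in }\R^m,
\]
both with label $y$. Then $n=2cm$, and each class has $2m$ samples.

The rows of $X$ have disjoint supports. Row $i$ has $\ell_1$ norm $2c$ and squared norm $2(c+\|\xi_i\|^2)$, and $YX^\top e_i=2\xi_i$. Let $\bar X=X/(2c)$, let $\Pi$ be the projector onto the row space of $X$, and let $\Pi^\perp=I-\Pi$. For every $V$ with $m$ columns,
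\begin{equation}\label{eq:iso}
Y\Pi=Z\bar X,\qquad\|V\bar X\|_1=\|V\|_1,\qquad\|V\bar X\|^2\ge\|V\|^2/(2c).
\end{equation}
Take $H=Y^\top Y=\sqrt{2m}\,BY$, where $B=Y^\top/\sqrt{2m}$ has orthonormal columns. For $0<\lambda\le1\le\mu$, choose the weights
\[
\lambda_1=\lambda,\qquad\delta_1=\frac\lambda{2m},\qquad\rho_1=\frac{\lambda\mu}{2m},\qquad\lambda_2=\rho_2=\lambda^2,\qquad\delta_2=1 .
\]
With $\tilde P=Q/\sqrt{2m}$, the objective becomes
\begin{equation}\label{eq:scaled}
\frac F\lambda=\tfrac12\|\tilde P\|^2+\|U\|_1+\tfrac\mu2\|BY-\tilde PU\|^2
+\frac{\|U-\Omega X\|^2+\|W\|^2}{2\lambda}+\tfrac\lambda2\big(\|\Omega\|^2+\|Y-WQU\|^2\big).
\end{equation}
Define $V$ by $U\Pi=V\bar X$, and put $F_0=\frac\mu2\|Y\Pi^\perp\|^2\le\mu n/2$. For given $U$, the optimal dictionary is $\Omega=UX^\top(XX^\top+\lambda_2I)^{-1}$. This is $V$ times a positive diagonal matrix, so it has the same nonzero rows as $V$.

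\begin{lemma}\label{lem:embed}
(a) If $PV=Z$, then the point $\tilde P=BP$, $U=V\bar X$, $\Omega=V/(2c)$, $W=0$ satisfies
\[
F/\lambda\le F_0+f(P,V)+\lambda(\|V\|_1^2+n).
\]
(b) Every point with $F/\lambda\le\mu n$ and at most $k$ active atoms satisfies
\[
F/\lambda\ge F_0+f(\tilde P,V)+\frac\mu{4c}\|BZ-\tilde PV\|^2-\sqrt\lambda\,\big(2\mu^2n^{3/2}+n\sqrt{2k\mu}\big).
\]
\end{lemma}
\begin{proof}
Part (a) follows by substituting \eqref{eq:iso} into \eqref{eq:scaled}. For (b), equation \eqref{eq:scaled} gives $\|\tilde P\|^2\le2\mu n$ and $\|U\Pi^\perp\|^2\le\|U-\Omega X\|^2\le2\lambda\mu n$. Since $U\Pi^\perp$ has at most $k$ nonzero rows,
\[
\|U\|_1\ge\|V\|_1-\sqrt{kn}\,\|U\Pi^\perp\|\ge\|V\|_1-n\sqrt{2k\mu\lambda}.
\]
Splitting along $\Pi$ and $\Pi^\perp$, and using $\|Y\|=\sqrt n$, we also get
\[
\|BY-\tilde PU\|^2\ge\frac{\|BZ-\tilde PV\|^2}{2c}+\|Y\Pi^\perp\|^2-2\sqrt n\,\|\tilde P\|\|U\Pi^\perp\| .
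\]
Insert these bounds in the first three terms of \eqref{eq:scaled} and drop the others.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $Z$ from Lemma \ref{lem:hard} with $d=c$, and set $\mu=c^{22}$ and $\lambda=c^{-110}$. Then $n\le2c^4$. Giving each column its own atom shows that $f_*(Z)+\eta\le\frac32m+\eta\le2c^3$.

For every $r$, comparison with zero shows that a global minimizer has $F/\lambda\le\mu n$. Hence $\|U\|_\infty/\lambda_1\le\mu n/\lambda\le c^{137}$. By Theorem \ref{thm:upper}, it has at most $r_0=\lceil Cc^2\log c\rceil$ active atoms. The optimal value is thus the same for all $r\ge r_0$, and a minimizer for such an $r$ remains one when padded with zero atoms. We may therefore take $r$ as large as we wish.

Apply Lemma \ref{lem:embed}(a) to a factorization of $Z$ with cost at most $f_*(Z)+\eta/4$. It shows that a global minimizer has $F/\lambda\le F_0+f_*(Z)+\eta/2$. Now apply part (b) with $k=64c^3$. The error term is at most $7c^{-5}\le\eta/2$, so
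\[
f(\tilde P,V)+\frac\mu{4c}\|BZ-\tilde PV\|^2\le f_*(Z)+\eta\le2c^3 .
\]
Thus $P=B^\top\tilde P$ satisfies $f(P,V)\le f_*(Z)+\eta$ and $\|Z-PV\|^2\le8c^{-18}\le c^{-16}$. By Lemma \ref{lem:hard}, $V$ has more than $m/4\ge\gamma_0c^2\log c$ nonzero rows, and so does $\Omega$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:syn}]
At a global minimizer, a column of $P$ vanishes exactly when the corresponding row of $V$ does. Delete these atoms. As in the proof of Theorem \ref{thm:upper}, the matrix $\sqrt\delta P$, written in an orthonormal basis of its range, forms a minimal triple with $S=0$ and $b_i=\lambda\|e_i^\top V\|_1$. Lemma \ref{lem:main} with $\kappa=0$ gives the upper bound.

For the lower bound, take $Z$ from Lemma \ref{lem:hard}, $\lambda=\delta=1$ and $\mathcal L(PV)=d^{20}\|Z-PV\|^2$. By the upper bound and padding, we may again take $r$ as large as we wish. A minimizer then has objective at most $f_*(Z)+\eta\le2d^3$, so it satisfies both hypotheses of Lemma \ref{lem:hard}.
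\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Take $c=2$ and $m=r=k$. Let the columns of $Z$ be pairwise nonparallel unit vectors, so that $\zeta=\max_{i\ne l}|\langle z_i,z_l\rangle|<1$. For $V$ near $I$, the equation $\tilde PV=BZ$ forces $\tilde P=BZV^{-1}$. The smooth function $V\mapsto\frac12\|ZV^{-1}\|^2$ has gradient $-Z^\top Z$ at $I$. Comparing $V$ with its diagonal part gives, as $V\to I$,
\[
f(BZV^{-1},V)\ge\sum_i\Big(\frac1{2V_{ii}^2}+V_{ii}\Big)+(1-\zeta-o(1))\sum_{i\ne l}|V_{il}| .
\]
The right side exceeds $3k/2$ for all $V\ne I$ near $I$. Hence there is a closed ball $\mathcal B$ in the variables $(\tilde P,U)$, centered at $(BZ,\bar X)$, in which only the center satisfies $U\Pi^\perp=0$, $\tilde PV=BZ$ and $f(\tilde P,V)\le3k/2$.

Let $\mu\to\infty$ with $\lambda=\mu^{-5}$. Minimize $F$ over $(\tilde P,U)\in\mathcal B$ and over all $\Omega$ and $W$. By Lemma \ref{lem:embed}(a), the minimum satisfies $F/\lambda\le F_0+3k/2+o(1)\le\mu n$. The error term in part (b) tends to zero, and $\|U\Pi^\perp\|^2\le2\lambda\mu n\to0$. Every limit point of the minimizing pairs $(\tilde P,U)$ therefore satisfies the three conditions above, and so equals the center.

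For large $\mu$, the minimizing pair is thus interior to $\mathcal B$ and gives a local minimizer of $F$. Its matrix $V$ is close to $I$, so all $k$ rows of $\Omega$ are nonzero.
\end{proof}

\end{document}
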